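# Without inhibition, multi-spike integrate-and-fire networks can need exponentially more neurons than single-spike networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can it be a disadvantage for a neuron to spike more than once? Dold and Petersen showed that, for a class of neuron models, multi-spike networks reproduce single-spike networks with an overhead linear in the maximum number of spikes. Their construction cancels surplus spikes with negative weights. We show that these weights cannot be removed. We consider leaky and non-leaky integrate-and-fire neurons with exponential or constant synaptic currents, which start at rest and have no refractory period. For time windows within the rising phase of the postsynaptic potential, we give a detection task with a deadline that $n+1$ excitatory single-spike neurons solve. Excitatory multi-spike networks need $e^{cn+O(\sqrt n)}$ neurons for it, and we determine $c>0$ exactly. The lower bound allows any depth, recurrence, delays and number of spikes. For non-leaky neurons and at most one spike per input channel, an exponential overhead always suffices to approximate the first output spike. If inputs may contain bursts, no overhead suffices: a coincidence detector of three single-spike neurons has no excitatory multi-spike counterpart of any size.

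## 1 Introduction

Can neurons that keep spiking do everything that neurons with a single spike can do? Dold and Petersen [1] gave a positive answer for neurons whose reset acts as a constant offset of the membrane potential. Their transference principle replaces $n$ neurons with at most $N_s$ spikes each by $N_s n$ single-spike neurons. It also replaces $n$ single-spike neurons by $(6/\pi^2+o(1))N_s n$ multi-spike neurons.

The two directions treat the weights differently. The first copies them. The second multiplies them by values of the Möbius function, and so introduces inhibition into a network that had none. This matters because part of the theory of spiking neural networks (SNNs) is specific to positive weights, including the Lipschitz and covering-number bounds of [2] and the polyhedral theory of [3]. One would therefore like a transference principle that preserves signs.

We determine the cost of such a principle when the decoder is kept fixed, as it is in this direction of [1]. We use current-based integrate-and-fire neurons that start at rest and have no refractory period (Section 2). Our results can be summarised as follows:

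1. **The cost is exponential.** For a time window within the rising phase of the postsynaptic potential, there is a task that $n+1$ excitatory single-spike neurons solve and for which excitatory multi-spike networks need exponentially many neurons. Each input channel spikes at most once. We find the exact exponent, and a two-layer table of templates attains it (Theorem 1).
2. **With input bursts, the cost is infinite.** No excitatory multi-spike network with the standard reset responds to one spike on each of two channels while ignoring a sufficiently long burst on either one. For the simple spike-response model, bursts of four spikes are long enough (Theorem 2).
3. **Without input bursts, exponential is the worst case.** For non-leaky neurons and at most one spike per input channel, $2^W$ excitatory multi-spike neurons approximate the output spike time of any excitatory single-spike network with $W$ synapses arbitrarily well (Theorem 3).

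The reason behind the first result is that a single-spike neuron saturates. It reports that some channel in a group was active, without reporting how many. An excitatory multi-spike neuron has no such ceiling. We show that activity in one group, given more time, imitates activity scattered over all groups, at every neuron of the network. The only exceptions are patterns to which some neuron is specifically tuned, and each neuron is tuned to an exponentially small fraction of them.

Several limitations of positive weights are known. Negative weights are necessary for universal representation of spike trains [4, Lemma B.3], and monotone ReLU networks cannot approximate the maximum function [5]. Negation can also save exponentially in Boolean circuits [6] and threshold networks [7]. These results compare positive weights with signed weights. Here both networks have positive weights and the same dynamics up to the first spike, and the target is a two-layer network of linear size. We are not aware of an earlier superpolynomial separation in favour of single-spike neurons. Our lower bound follows Razborov's scheme [8] of charging a small set of test inputs to each gate. The distinction between scattered and clustered inputs comes from work on saturating dendrites [9].

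Section 2 fixes the assumptions. Section 3 states and proves the results, and Section 4 describes what they leave open.

## 2 Background

### 2.1 Learning task

A network receives spike trains on its input channels and has one output neuron. We observe it during a finite time window $[0,T]$.

Let $q\ge2$, and consider $nq$ channels $(i,a)\in[n]\times[q]$, forming $n$ groups of size $q$. We use two kinds of input, with all spikes at time $0$:

- In the *scattered pattern* $z\in[q]^n$, the channels $(1,z_1),\dots,(n,z_n)$ spike once.
- In the *clustered pattern* $i\in[n]$, the channels $(i,1),\dots,(i,q)$ spike once.

All other channels are silent. A network *solves the task with deadline* $\delta$ if its output spikes in $[0,\delta]$ on every scattered pattern and is silent throughout $[0,T]$ on every clustered pattern.

### 2.2 Spiking neuron models

Fix a synaptic decay rate $\alpha\ge0$ and a leak rate $\beta\ge0$. A synapse $e$ has a weight $w_e$ and a delay $d_e\ge0$, and $S_e$ is the spike train of its source. The potential of neuron $j$ starts at $u_j(0)=0$ and obeys

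$$
u_j'=-\beta u_j+I_j,\qquad I_j(t)=\sum_{e\to j}w_e\sum_{s\in S_e,\ s+d_e\le t}e^{-\alpha(t-s-d_e)} .
$$

The neuron spikes when $u_j$ reaches its threshold $\vartheta_j>0$. A *single-spike* neuron is silent from then on. A *multi-spike* neuron lowers its potential by $r\vartheta_j$ and continues. The standard subtractive reset is $r=1$, and we also allow deeper resets $r>1$. At a spike time, $u_j$ denotes the value after the reset.

This covers the simple spike-response model ($\alpha=\beta=0$) [2, 3], the non-leaky integrate-and-fire model ($\beta=0$) [10], and the leaky model [11].

The postsynaptic potential is

$$
\kappa(t)=\int_0^t e^{-\beta(t-s)-\alpha s}\,ds\quad(t\ge0),\qquad \kappa(t)=0\quad(t<0).
$$

It satisfies $\kappa(t)=t+O(t^2)$ as $t\downarrow0$. We say that $T$ lies in the *rising phase* if $\kappa'>0$ on $(0,T]$. This holds for every $T$ if $\alpha\beta=0$. In the rising phase, $\kappa$ is concave on $[0,T]$, because $\kappa''=-(\alpha+\beta)\kappa'-\alpha\beta\kappa$.

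### 2.3 Network architectures

A network is *excitatory* if all its weights are non-negative. Its size is its number of neurons, not counting input channels. Our lower bounds allow any finite graph, including cycles, autapses and parallel synapses. Our excitatory constructions are feedforward, have no delays, and have two layers: one hidden layer and the output neuron.

Multiplying the threshold and incoming weights of a neuron by the same positive number changes no spike time. Hence a bound on the weights, as in [1], is no restriction. For the same reason, we may assume that all thresholds equal $1$ when analysing a given network.

### 2.4 Number of spikes

We impose no bound $N_s$, so our lower bounds hold whatever $N_s$ is. Spike counts of excitatory networks are nevertheless finite on finite intervals, as noted after Lemma 1.

## 3 Results

For $0<g<1$, let

$$
\mathrm{KL}_q(g)=g\ln(qg)+(1-g)\ln\frac{q(1-g)}{q-1}
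$$

be the relative entropy between Bernoulli distributions with means $g$ and $1/q$. It is positive for $g\ne1/q$.

**Theorem 1 (Exact exponential cost).** *Fix $\alpha,\beta\ge0$, a time $T$ in the rising phase, $q\ge2$, and $\gamma\in(1/q,1)$. Let the reset depth satisfy $1\le r=o(n)$. For all sufficiently large $n$, the following hold for the task with deadline*

$$
\delta=\frac{\kappa(T)}{\gamma n}.
$$

1. *It is solved by a two-layer excitatory single-spike network $\Phi_n$ with $n+1$ neurons and $(q+1)n$ synapses.*
2. *The smallest excitatory multi-spike network that solves it has*
$$
m_n=\exp\!\big(n\,\mathrm{KL}_q(\gamma)+O(\sqrt{rn})\big)
$$
*neurons. The lower bound holds for all architectures, and the upper bound is attained with two layers.*

For example, $q=2$ and $\gamma=0.9$ give about $2^{0.53n}$ neurons. As $\gamma\to1$, the exponent tends to $n\ln q$, which corresponds to one neuron per scattered pattern.

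The transition at $\gamma=1/q$ is abrupt. If $\gamma<1/q$, a single neuron with unit weights and a threshold strictly between $q\kappa(T)$ and $\kappa(T)/\gamma$ solves the task for large $n$. Thus, an excitatory multi-spike network needs exponential size to beat a single neuron's deadline by any constant factor.

In the language of approximation used in [1], this has the following consequences.

**Corollary 1 (Approximation).** *Assume the setting of Theorem 1, and let $\Psi$ be an excitatory multi-spike network.*

1. *Let the decoder $D$ return $1$ if the output spikes in $[0,T]$, and $0$ otherwise. There is a finite input set $\Omega_n$, with at most one spike per channel and equipped with counting measure, such that for every $p\in(0,\infty]$ the bound $\|D\circ\Phi_n-D\circ\Psi\|_{L^p(\Omega_n)}<1$ forces $\Psi$ to have at least $m_n$ neurons.*
2. *Define the latency as the minimum of $T$ and the first output spike time. Fix $A>1$ and assume $q>2A^2/\gamma$. If the latencies of $\Psi$ and $\Phi_n$ agree up to a factor $A$ on all scattered and clustered patterns, then $\Psi$ has $e^{\Omega(n)}$ neurons.*

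The assumptions on the signs and on the reset are both needed.

**Corollary 2 (Inhibition and deep resets).** *For large $n$, the task of Theorem 1 is solved by $2n+1$ multi-spike neurons if negative weights within the hidden layer are allowed. It is solved by $n+1$ excitatory multi-spike neurons if $r\ge Cn$, for a constant $C$ independent of $n$.*

The transference principle of [1] also covers inputs with several spikes per channel. For these, no sign-preserving version exists.

**Theorem 2 (Bursts).** *Let $\alpha,\beta\ge0$, $T>0$ and $r=1$. Put $\Gamma=(1+\beta T)(1+e^{\alpha T})$, and let $N\ge2\Gamma$ be an integer. Fix $s\in[0,T]$ and consider three inputs on two channels. In the coincidence, both channels spike once at time $s$. In burst $a\in\{1,2\}$, channel $a$ spikes $N$ times in $[0,s]$ and the other channel is silent.*

1. *If $s$ is sufficiently small, there is an excitatory network of three single-spike neurons whose output spikes in $[0,T]$ on the coincidence and on neither burst.*
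2. *If a neuron of any excitatory multi-spike network spikes $k$ times by time $t\le T$ on the coincidence, then it spikes at least $2k$ times by time $t$ on one of the bursts.*

With the decoder $D$ of Corollary 1, every excitatory multi-spike network therefore has uniform error $1$ against this three-neuron network. For $\alpha=\beta=0$, one can take $N=4$.

For non-leaky neurons, such an obstruction to approximating spike times requires repeated input spikes. In the next theorem, networks run on $[0,\infty)$, and $\tau_\Phi(x)\in[0,\infty]$ is the first output spike time of $\Phi$ on input $x$.

**Theorem 3 (Sign-preserving transference).** *Let $\beta=0$, $\alpha\ge0$ and $r\ge1$. For every excitatory single-spike network $\Phi$ with $W$ synapses and every $\eta>0$, there is a two-layer excitatory multi-spike network $\Psi$ with at most $2^W$ neurons such that*

$$
\tau_\Phi(x)\le\tau_\Psi(x)\le\tau_\Phi(x)+\eta
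$$

*for every input $x$ with at most one spike per channel.*

For $\Phi=\Phi_n$ and small $\eta$, any $\Psi$ with this guarantee solves the task of Theorem 1. Hence, for non-leaky neurons with a fixed reset depth, the worst-case cost of this guarantee is $2^{\Theta(W)}$.

### 3.1 Proofs

We begin with three estimates on spike counts. We then prove the theorems in order, followed by the corollaries.

Let $c_j(t)$ be the number of spikes of neuron $j$ in $[0,t]$, and let $c_e(t)$ be the same count for the source of synapse $e$. Write $x_+=\max(x,0)$. We use the potential without resets, the received charge, and a linearised version of both:

$$
\begin{aligned}
U_j(t)&=\sum_{e\to j}w_e\sum_{s\in S_e}\kappa(t-s-d_e),\\
Q_j(t)&=\int_0^tI_j(y)\,dy=\sum_{e\to j}w_e\int_0^{(t-d_e)_+}e^{-\alpha(t-d_e-y)}c_e(y)\,dy,\\
R_j(t)&=\sum_{e\to j}w_e\sum_{s\in S_e}(t-s-d_e)_+=\sum_{e\to j}w_e\int_0^{(t-d_e)_+}c_e(y)\,dy .
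\end{aligned}
$$

**Lemma 1 (Spike counts).** *In an excitatory multi-spike network with unit thresholds, the following hold on $[0,T]$:*

- *(i) $c_j\le Q_j\le R_j$.*
- *(ii) $U_j<1+rc_j$.*
- *(iii) If $r=1$, then $Q_j<c_j+1+\beta T$.*

**Proof.** Initially and after each spike, $u_j\le0$. Each spike therefore ends an interval on which $u_j$ goes from $0$ to $1$ while staying non-negative. On this interval $u_j'\le I_j$, so the neuron receives charge at least $1$. These intervals have disjoint interiors, which gives $c_j\le Q_j$. The inequality $Q_j\le R_j$ is immediate.

Parts (ii) and (iii) follow from $u_j<1$ and the identities

$$
u_j(t)=U_j(t)-r\sum_{s\le t}e^{-\beta(t-s)}=Q_j(t)-\beta\int_0^tu_j(y)\,dy-rc_j(t),
$$

where $s$ runs over the spikes of $j$. ∎

By the argument for (i) and Grönwall's inequality, the total spike count grows at most exponentially in time. Spike times therefore cannot accumulate.

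In our constructions, a *relay with lag $\eta$* is a neuron with unit incoming weights, no delays, and threshold $\kappa(\eta)$. Its first spike comes strictly after its first incoming spike, and at most $\eta$ later.

**Proof of Theorem 1, first part.** Put $\eta_0=(1-\gamma)\delta/2$. Hidden neuron $i$ of $\Phi_n$ is a relay with lag $\eta_0$ that receives the channels of group $i$. The output receives all hidden neurons with unit weights and has threshold $\kappa(T)$.

On a clustered pattern, exactly one hidden spike occurs, at a positive time. The output potential thus stays below $\kappa(T)$ on $[0,T]$. On a scattered pattern, all hidden neurons spike at $\eta_0$, and

$$
n\kappa(\delta-\eta_0)\longrightarrow\frac{1+\gamma}{2\gamma}\,\kappa(T)>\kappa(T).
$$

For large $n$, the output spikes strictly before $\delta$. ∎

**Proof of Theorem 1, second part.** For the upper bound, we use the random covering argument of rate-distortion theory [12]. The *template neuron* for $y\in[q]^n$ receives the channels $(i,y_i)$ with unit weights and has threshold $\kappa(T)$. We connect a collection of template neurons to an output relay with lag $\eta=\delta/n$.

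On a clustered pattern, each template neuron receives one spike and first spikes at time $T$. The output is therefore silent on $[0,T]$. On a scattered pattern $z$, the output spikes by time $\delta$ if some template agrees with $z$ in at least

$$
k_0=\left\lceil\frac{\kappa(T)}{\kappa(\delta-\eta)}\right\rceil=\gamma n+O(1)
$$

positions. By the standard estimate for binomial probabilities [12, Chapter 11], a uniformly random template does so with probability

$$
p_0\ge\binom n{k_0}q^{-k_0}(1-1/q)^{n-k_0}\ge\frac{e^{-n\mathrm{KL}_q(k_0/n)}}{n+1}.
$$

Take $M=\lceil(n\ln q+1)/p_0\rceil$ independent templates. The expected number of patterns $z$ without a suitable template is at most $q^ne^{-Mp_0}<1$. Some choice thus solves the task, and $m_n\le M+1=O(n^2)\,e^{n\mathrm{KL}_q(\gamma)}$.

For the lower bound, we apply the following lemma with $t_1=\delta$ and $t_2=T$. Then $\rho=\gamma n$ and $g=\gamma-4\sqrt{r/n}$, so

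$$
\ln m_n\ge n\,\mathrm{KL}_q(g)=n\,\mathrm{KL}_q(\gamma)-O(\sqrt{rn}).
$$

**Lemma 2 (Time dilation).** *Let $T$ lie in the rising phase, $0<t_1\le t_2\le T$, and $1\le r\le n$. Put*

$$
\rho=\frac{\kappa(t_2)}{t_1},\qquad g=\frac{\rho-4\sqrt{rn}}{n},
$$

*and assume $1/q<g<1$. Consider an excitatory multi-spike network with $m$ neurons whose output is silent in $[0,t_2]$ on all clustered patterns. Then its output spikes in $[0,t_1]$ on at most a fraction $m\,e^{-n\mathrm{KL}_q(g)}$ of the scattered patterns.*

**Proof idea.** We compare the run on one scattered pattern with all $n$ clustered runs, observed on a stretched time axis. We want each spike in the scattered run to be matched by $K=\sqrt{n/r}$ spikes of the same neuron in the clustered runs together.

A neuron has three sources of drive. The first is other neurons. Their spikes are already matched, and stretching time multiplies their effect by $\rho$. This pays for the potential that is left below threshold in each of the $n$ clustered runs. The second source is groups of channels that are strong enough to make the neuron spike in their own clustered run. These also produce enough spikes. The third source is weak groups. They can supply almost all of the drive only if the scattered pattern happens to select unusually large weights, which is exponentially unlikely.

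The gain from stretching time is available again at every neuron. This is why no loss accumulates with depth.

**Proof.** Normalise all thresholds to $1$, and put

$$
\lambda=t_2/t_1,\qquad b=\kappa(t_2)/t_2,\qquad h=4\sqrt{rn},\qquad K=\sqrt{n/r}.
$$

Then $\rho=b\lambda>h$, $K=h/(4r)\ge1$, and $Kh=4n$. Concavity of $\kappa$ and $\lambda\ge1$ give

$$
U_j\ge bR_j\ \text{ on }[0,t_2],\qquad (\lambda t-d)_+\ge\lambda(t-d)_+\ \text{ for }d\ge0. \tag{1}
$$

*Step 1: each neuron is tuned to few patterns.* Fix a neuron $j$. Describe its direct input from the channels by

$$
x_{ia}(t)=\sum_{e:(i,a)\to j}w_e(t-d_e)_+,\qquad X_i(t)=\sum_{a=1}^qx_{ia}(t).
$$

These functions are continuous, non-decreasing, and zero at $t=0$. Let

$$
s_i=\max\{t\in[0,t_1]:\rho X_i(t)\le1\}.
$$

We say that $j$ is *tuned* to $z$ if

$$
\sum_{i=1}^n\rho\,x_{iz_i}(s_i)\ge\rho-h=gn .
$$

The times $s_i$ do not depend on $z$. For uniformly random $z$, the summands are therefore independent, lie in $[0,1]$, and have mean at most $1/q$. By Hoeffding's inequality [13, Theorem 1], such a sum reaches $gn$ with probability at most $e^{-n\mathrm{KL}_q(g)}$.

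By a union bound, it remains to show that the output is silent in $[0,t_1]$ on every $z$ to which no neuron is tuned. Fix such a $z$.

*Step 2: the clustered runs dominate.* Superscripts $z$ and $(i)$ refer to the runs on $z$ and on clustered pattern $i$. We claim that

$$
C_j(t):=\sum_{i=1}^nc_j^{(i)}(\lambda t)\ \ge\ K\,c_j^z(t)\qquad\text{for all neurons }j\text{ and all }t\in[0,t_1]. \tag{2}
$$

The left side is non-decreasing in $t$. Hence, if (2) fails for $j$ at some time, it also fails at the most recent spike of $j$ in the run on $z$. There are finitely many spikes, so we can choose an earliest failure $(j,t)$. Then (2) holds for all neurons on $[0,t)$.

By Lemma 1(i), $R:=R_j^z(t)\ge c_j^z(t)\ge1$. Using the notation of Step 1 for this neuron, split $R=R_{\rm weak}+R_{\rm strong}+R_{\rm net}$, where

$$
R_{\rm weak}=\sum_{i:\,t\le s_i}x_{iz_i}(t),\qquad R_{\rm strong}=\sum_{i:\,t>s_i}x_{iz_i}(t),
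$$

and $R_{\rm net}$ is the contribution of the synapses whose source is a neuron. Since $j$ is not tuned to $z$,

$$
\rho R_{\rm weak}<\rho-h\le(\rho-h)R .
$$

Thus $\rho(R_{\rm strong}+R_{\rm net})>hR$, and one of two cases occurs.

*Case 1: $\rho R_{\rm strong}\ge hR/2$.* For each $i$ with $t>s_i$, (1) gives

$$
U_j^{(i)}(\lambda t)\ge bX_i(\lambda t)\ge\rho X_i(t)>1 .
$$

By Lemma 1(ii), $c_j^{(i)}(\lambda t)\ge1$ and

$$
\rho X_i(t)<1+rc_j^{(i)}(\lambda t)\le2rc_j^{(i)}(\lambda t).
$$

Summing over these $i$ and using $X_i\ge x_{iz_i}$, we obtain

$$
C_j(t)\ge\frac{\rho R_{\rm strong}}{2r}\ge\frac{hR}{4r}=KR .
$$

*Case 2: $\rho R_{\rm net}\ge hR/2$.* Let $e$ run over the synapses into $j$ whose source is a neuron. By (1), a change of variables, and (2) on $[0,t)$,

$$
\begin{aligned}
\sum_{i=1}^nU_j^{(i)}(\lambda t)
&\ge b\sum_ew_e\int_0^{\lambda(t-d_e)_+}\sum_{i=1}^nc_e^{(i)}(y)\,dy\\
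&=\rho\sum_ew_e\int_0^{(t-d_e)_+}\sum_{i=1}^nc_e^{(i)}(\lambda y)\,dy\\
&\ge\rho KR_{\rm net}\ \ge\ 2nR .
\end{aligned}
$$

Summing Lemma 1(ii) over the clustered runs gives $rC_j(t)>2nR-n\ge nR$. Hence $C_j(t)\ge K^2R\ge KR$.

In both cases $C_j(t)\ge KR\ge Kc_j^z(t)$, contrary to the choice of $(j,t)$. This proves (2).

For the output neuron, $C_j(t_1)=0$ by assumption. Thus (2) gives $c_j^z(t_1)=0$. This proves Lemma 2 and completes Theorem 1. ∎

The proof also allows reference channels that carry the same spike train on every pattern. They satisfy (2) because $n\ge K$, so their synapses can be included in $R_{\rm net}$.

**Proof of Theorem 2, first part.** Let $M=\max_{[0,T]}\kappa$, and choose $t^*\in(0,T)$ with $\kappa(t^*)>3M/4$. Put $s_0=(T-t^*)/2$ and assume $s\le s_0$. Give each channel its own single-spike relay with lag $s_0$. Connect both relays with unit weights to an output with threshold $3M/2$.

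On a burst, only one relay spikes, so the output potential is at most $M$. On the coincidence, both relays spike at a common time no later than $T-t^*$. The output then reaches its threshold by time $T$. ∎

**Proof of Theorem 2, second part.** Normalise all thresholds to $1$. Put $\theta=1/(1+e^{\alpha T})$, so that $\Gamma\theta=1+\beta T$.

We compare the spike count with a shifted ReLU of the charge. A similar half-step shift is used in ANN-to-SNN conversion [14]. With excitatory input, the comparison becomes a one-sided inequality after integration.

**Lemma 3 (Convex majorant).** *For every neuron $j$ of an excitatory multi-spike network with unit thresholds, and every $t\in[0,T]$,*

$$
\int_0^te^{\alpha y}c_j(y)\,dy\le\int_0^te^{\alpha y}\big(Q_j(y)-\theta\big)_+\,dy .
$$

**Proof.** By Lemma 1(i), $c_j\le\lfloor Q_j\rfloor$. With $\phi(x)=(x-\theta)_+-\lfloor x\rfloor$, it suffices to show that $\int_0^te^{\alpha y}\phi(Q_j(y))\,dy\ge0$.

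The integrand vanishes until the first spike arrives through a positive weight. From then on, $e^{\alpha y}I_j(y)$ is positive and non-decreasing. Substituting $x=Q_j(y)$ turns the integral into

$$
\int_0^{Q_j(t)}\phi(x)\,\omega(x)\,dx,\qquad \omega(Q_j(y))=\frac{e^{2\alpha y}}{e^{\alpha y}I_j(y)} .
$$

In particular, $\omega(x')\le e^{2\alpha T}\omega(x)$ whenever $x\le x'$.

The function $\phi$ is negative only on the intervals $[\ell,\ell+\theta)$ with integer $\ell\ge1$. Its integral over each of them is $-\theta^2/2$. On the preceding interval $[\ell-1+\theta,\ell)$, it is non-negative and has integral

$$
(1-\theta)^2/2=e^{2\alpha T}\theta^2/2 .
$$

After weighting by $\omega$, each negative interval, including a possibly incomplete last one, is therefore compensated by the interval before it. ∎

Now let the superscript $z$ denote the run on the coincidence, and let a bar denote the average over the two bursts. Define the continuous function

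$$
\Delta(t)=\max_j\big(\Gamma Q_j^z(t)-\bar Q_j(t)\big)_+ .
$$

If the source of a synapse $e$ is a channel, then $\bar c_e\ge\Gamma c_e^z$, because $N/2\ge\Gamma$. If it is a neuron $i$, then Lemma 1(iii) gives

$$
\bar c_i\ge(\bar Q_i-\Gamma\theta)_+\ge\Gamma(Q_i^z-\theta)_+-\Delta .
$$

Applying Lemma 3 in the latter case, we find for every synapse and every $t'\in[0,T]$ that

$$
\int_0^{t'}e^{-\alpha(t'-y)}\big(\Gamma c_e^z(y)-\bar c_e(y)\big)\,dy\le\int_0^{t'}\Delta(y)\,dy .
$$

Take $t'=(t-d_e)_+$, multiply by $w_e$, and sum over the synapses into each neuron. This gives

$$
\Delta(t)\le\Big(\sum_ew_e\Big)\int_0^t\Delta(y)\,dy .
$$

By Grönwall's inequality, $\Delta=0$. Thus $\bar Q_j\ge\Gamma Q_j^z$ for every neuron.

Finally, suppose $c_j^z(t)=k\ge1$. Lemma 1(i), Lemma 1(iii) and $\Gamma\ge2(1+\beta T)$ yield

$$
\bar c_j(t)>\Gamma k-(1+\beta T)\ge2k-1 .
$$

One of the two integer counts in this average is therefore at least $2k$. ∎

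**Proof of Theorem 3.** We use the decomposition of a single-spike network into causal pieces [15]. For $\alpha=0$, the spike time of an excitatory neuron is known to be a minimum of affine functions indexed by causal sets [3]. We show that the spike time of the whole network is a minimum of spike times of individual neurons.

Normalise the thresholds of $\Phi$ to $1$. Let $x_a\in[0,\infty]$ be the spike time of channel $a$, where $\infty$ means no spike and $\kappa(-\infty)=0$. Write $t_j(x)$ for the spike time of a channel or neuron $j$, and $t_e(x)$ for that of the source of $e$. Since $\beta=0$, we have $\kappa'=1-\alpha\kappa>0$ on $(0,\infty)$.

Call a function *normalised* if it has the form

$$
H(t,x)=\sum_ap_a\kappa(t-x_a)-v,\qquad p_a\ge0,\quad v\ge0,\quad\sum_ap_a=1+\alpha v .
$$

Such a function is non-decreasing in $t$ and satisfies $\partial_tH\le1-\alpha H$ away from the times $x_a$. Comparison with the equation for $\kappa$ shows that

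$$
H(s,x)\le0\quad\Longrightarrow\quad H(t,x)\le\kappa(t-s)\ \text{ for all }t. \tag{3}
$$

Fix an input $x^0$ on which the output spikes. Let $E$ be the set of synapses $e\to j$ with $w_e>0$ and $t_e(x^0)+d_e<t_j(x^0)<\infty$. This set is non-empty and acyclic. A neuron spikes on $x^0$ exactly if it has an incoming synapse in $E$.

For each channel and each such neuron $j$, we construct a normalised $H_j$, depending on $x^0$ only through $E$, such that

$$
H_j(t,x)\le\kappa(t-t_j(x))\ \text{ for all }t,x,\quad\text{with equality if }x=x^0\text{ and }t\ge t_j(x^0). \tag{4}
$$

For a channel, take $H_a(t,x)=\kappa(t-x_a)$. We proceed along $E$.

If $H_e$ is the function of the source of $e$, put $\tilde H_e=e^{\alpha d_e}(H_e-\kappa(d_e))$. It is normalised because $e^{\alpha d}(1-\alpha\kappa(d))=1$. Moreover,

$$
e^{\alpha d}\big(\kappa(y)-\kappa(d)\big)\le\kappa(y-d),\quad\text{with equality for }y\ge d .
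$$

Hence $\tilde H_e$ satisfies (4) with the arrival time $t_e+d_e$ in place of $t_j$.

For a neuron $j$, sum over its incoming synapses in $E$ and define

$$
\sigma_j=\sum_ew_e-\alpha,\qquad H_j=\frac1{\sigma_j}\Big(\sum_ew_e\tilde H_e-1\Big).
$$

The threshold equation on $x^0$ reads $\sum_ew_e\kappa(t_j-t_e-d_e)=1$. Together with $\alpha\kappa<1$, it shows that $\sigma_j>0$. The choice of $\sigma_j$ makes $H_j$ normalised, with $v>0$.

For any input $x$ and any $t\le t_j(x)$, we have $H_j\le(U_j-1)/\sigma_j\le0$, since the omitted weights are non-negative. The inequality in (4) follows, directly if $t_j(x)=\infty$ and from (3) otherwise. For $x=x^0$ and $t\ge t_j(x^0)$, each $\tilde H_e$ equals $\kappa(t-t_e-d_e)$. Hence $H_j$ vanishes at $t_j(x^0)$ and then solves $\partial_tH_j=1-\alpha H_j$. This gives the equality in (4).

Now take the function $H$ of the output neuron. Build one neuron with its coefficients $p_a$ as weights and its constant $v$ as threshold. This neuron first spikes at the first zero of $H(\cdot,x)$. The function $H(\cdot,x)$ is strictly increasing once it exceeds $-v$. By (4), the neuron therefore never spikes before $\tau_\Phi(x)$, and it spikes exactly at $\tau_\Phi(x)$ on every input that gives rise to $E$.

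At most $2^W-1$ sets $E$ occur. Connecting their neurons to an output relay with lag $\eta$ gives $\Psi$. ∎

**Corollaries.** For the first part of Corollary 1, let $\Omega_n$ consist of the clustered patterns at time $0$ and the scattered patterns shifted to time $T-\delta$. A network stays at rest until its first input spike, so shifting an input shifts the response. Since $D$ takes only the values $0$ and $1$, an error below $1$ means that $\Psi$ solves the task.

For the second part, put $t_1=A\delta$ and $t_2=T/(2A)$, so that $t_1\le t_2$ for large $n$. The output of $\Psi$ spikes by $t_1$ on all scattered patterns and is silent in $[0,t_2]$ on all clustered patterns. In Lemma 2,

$$
\frac\rho n=\frac{\gamma\,\kappa(T/(2A))}{A\,\kappa(T)}\in\Big[\frac{\gamma}{2A^2},\gamma\Big]
$$

by concavity. This is a constant in $(1/q,1)$, and the lemma gives the claim.

For the first statement of Corollary 2, give each hidden neuron of $\Phi_n$ an identical twin that does not feed the output. Connect the twins in both directions with weight $-q$ and no delay. If they spike, they do so at a common first time $s$. Afterwards their current is at most $qe^{-\alpha t}-qe^{-\alpha(t-s)}\le0$, so neither spikes again.

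For the second statement, run $\Phi_n$ with multi-spike neurons. After its first spike, a hidden neuron has potential at most $q\kappa(T)-r\kappa(\eta_0)e^{-\beta T}$ until time $T$. This is non-positive once $r\ge qe^{\beta T}\kappa(T)/\kappa(\eta_0)$, and this bound is $O(n)$. In both constructions, the first output spike in $[0,T]$ is that of $\Phi_n$. ∎

## 4 Limitations

Our results do not contradict [1], which allows negative weights. They show that its second direction has no efficient sign-preserving version with an unchanged decoder. They give no lower bound when the encoder or decoder may be redesigned, for instance as the signed affine maps of [2].

The lower bounds use that neurons start at rest and keep spiking under sustained drive. We do not treat pre-charged potentials, refractory periods, adaptive thresholds or instantaneous synapses. Some restriction of this kind is necessary, since a refractory period longer than $T$ turns a multi-spike neuron into a single-spike one. For the reset, Theorem 1 and Corollary 2 locate the transition at depth of order $n$.

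Theorem 1 requires the rejection of every clustered pattern, and its ratio $T/\delta$ grows linearly with $n$. We do not know whether another task with at most one spike per channel gives an exponential separation at a bounded ratio. We have not optimised the burst length in Theorem 2, and we prove Theorem 3 only without leak.
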